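# Self-certifying Benders' cuts for two-stage mixed-integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaled cuts are linear optimality cuts for two-stage mixed-integer recourse models. Each is derived from cuts established earlier, and in general they close the duality gap only in the limit. We show that the order of derivation can be dropped: a finite family of cuts is valid if every member is a scaled cut for the maximum of the whole family. We study these *self-certifying* families for models with rational data, finitely many scenarios, a bounded first stage, and finite recourse costs. They approximate the convex envelope of the expected recourse function with a number of cuts that does not depend on the accuracy, and they close the gap exactly if the optimal first-stage solution is unique. They also reproduce the bound of any dual decomposition tree, up to an arbitrary tolerance, with one cut per leaf.

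Our main result is that they can be exponentially smaller than branch-and-cut proofs. For every $k$, we construct a model of encoding length polynomial in $k$, with exponentially large first-stage ranges, on which $8k^2$ cuts close all but an arbitrarily small part of the gap. Branch-and-cut on its deterministic equivalent needs $2^{k-1}$ steps to close any part of the gap, even with arbitrary split disjunctions, split cuts, and branching hyperplanes. The comparison with branch-and-cut extends to split cuts for bounded deterministic mixed-integer programs. Our results concern the size of certificates, not the time needed to find them.

**Keywords:** stochastic programming, mixed-integer recourse, scaled cuts, branch-and-cut, circular proofs

## 1 Introduction

Decomposition methods for two-stage mixed-integer recourse (MIR) models treat one scenario at a time. Unless the first-stage variables are binary, convexifying the scenarios separately may leave a duality gap. The usual remedies are to branch on the first-stage variables (Carøe and Schultz 1999, Ahmed et al. 2004) or to add non-convex cuts to the master problem (Ahmed et al. 2022, Deng and Xie 2024).

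Van der Laan and Romeijnders (2021) showed that linear cuts suffice in the limit. Their *scaled cuts* use the current outer approximation of the expected second-stage cost function inside the scenario subproblems, and repeated rounds of these cuts converge to its convex envelope. This leaves open whether linear cuts can fully replace branching. Can finitely many of them close the gap, and can they be as concise as a branching tree?

We answer these questions by changing one rule. Ordinarily, a cut may be derived only from cuts whose validity is already known. We let each cut in a family be derived from the entire family, itself included. Such circular reasoning is unsound for most cutting planes, since every inequality follows from itself. It is sound for scaled cuts, because the scaling gives the assumed cuts a total weight below one. The subproblems are unchanged, and the master problem still receives only linear cuts.

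Our contributions, under the assumptions of Section 2.1, are as follows.

- Finitely many self-certifying cuts close the duality gap whenever the optimal first-stage solution is unique. In general, a fixed number of them approximates the convex envelope to any accuracy.
- A dual decomposition tree with arbitrary branching hyperplanes can be replaced by one self-certifying cut per leaf, with an arbitrarily small loss in the bound.
- On an explicit family of models, one self-certifying cut per scenario nearly closes the gap. Branch-and-cut with two-way branching and split cuts needs exponentially many steps to close any of it, although it works on all scenarios jointly.
- For bounded deterministic mixed-integer programs (MIPs), self-certifying split cuts match branch-and-cut with linear overhead, up to an arbitrary tolerance, and can be exponentially shorter.

Section 2 describes the model and reviews earlier work. Section 3 introduces self-certifying cuts and states the results for MIR models, and Section 4 treats deterministic MIPs. Section 5 proves the exponential lower bound, and Section 6 concludes.

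*Notation:* We write $[n]=\{1,\dots,n\}$. The indicator vector of a set $R$ is $\mathbf 1_R$, and $a(R)=\sum_{j\in R}a_j$. The convex envelope of a function $f$ on $X$ is $\mathrm{co}(f)$, with domain $\mathrm{conv}(X)$.

## 2 Problem Description and Literature Review

### 2.1 Problem Description

We consider

$$\eta^*=\min_{x\in X}\{c^\top x+Q(x)\},\qquad Q(x)=\mathbb E_\omega v_\omega(x), \tag{1}$$

where

$$v_\omega(x)=\min_y\{q_\omega^\top y:\ W_\omega y\ge h_\omega-T_\omega x,\ y\in\mathbb Z_+^{p_2}\times\mathbb R_+^{n_2-p_2}\}$$

and $X$ is the set of mixed-integer points of a polyhedron in $\mathbb R^{n_1}$. The *deterministic equivalent* of (1) is the MIP with one copy of $y$ per scenario. We assume the following.

(A1) Every $v_\omega$ is finite on $X$.

(A2) The support $\Omega$ of $\omega$ is finite.

(A3) The set $X$ is non-empty and bounded.

(A4) All data are rational.

Every mixed-integer point of a rational polyhedron is the sum of a mixed-integer point in a fixed bounded part of it and an integral recession direction (Meyer 1974). In a scenario problem, such directions leave $x$ unchanged by (A3) and have non-negative cost by (A1). We may therefore bound $y$ without changing $v_\omega$. The set $S_\omega$ of feasible pairs $(x,y)$ is then a finite union of polytopes. Consequently, $X$ is compact, $v_\omega$ is bounded and lower semi-continuous on $X$, and $\mathrm{co}(Q)$ is polyhedral.

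### 2.2 Cuts and Branching for MIR Models

**2.2.1 Scaled Cuts.** Let $\phi$ be convex polyhedral. We call an affine function $\ell$ a *scaled cut for $\phi$* if there are affine functions $b_\omega$ and numbers $\tau_\omega\ge0$ such that

$$\mathbb E_\omega b_\omega=\ell,\qquad v_\omega(x)+\tau_\omega\big(\phi(x)-\ell(x)\big)\ge b_\omega(x)\quad\forall x\in X,\ \omega\in\Omega. \tag{2}$$

With $a_\omega=b_\omega+\tau_\omega\ell$, this says that $v_\omega\ge a_\omega-\tau_\omega\phi$ on $X$ and $\ell=\mathbb E_\omega a_\omega/(1+\mathbb E_\omega\tau_\omega)$, which is the form used by van der Laan and Romeijnders (2021). They show that $\ell\le Q$ on $X$ *provided that* $\phi\le Q$ on $X$. Taking all $\tau_\omega=0$ gives Lagrangian cuts, which are tight for a binary first stage (Zou et al. 2019).

The *scaled cut closure* of $\phi$ is the supremum of its scaled cuts. Iterating it from a rational polyhedral $\phi\le Q$ gives uniform convergence to $\mathrm{co}(Q)$ (van der Laan and Romeijnders 2021, Theorem 1). Romeijnders and van der Laan (2024) extend this result to multistage models.

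**2.2.2 Branching.** A *dual decomposition tree* repeatedly divides the first-stage space into two closed half-spaces. We allow arbitrary hyperplanes, which includes branching on integer variables. The tree *proves the bound* $\eta$ if, for each leaf region $P_i$, there are affine functions $a_{i\omega}$ with

$$a_{i\omega}\le v_\omega\ \text{ on } X\cap P_i,\qquad c^\top x+\mathbb E_\omega a_{i\omega}(x)\equiv\eta. \tag{3}$$

This is the Lagrangian bound of Carøe and Schultz (1999).

For a MIP in variables $z$, a *split* is a set $\{z:\mu^\top z\le\mu_0\text{ or }\mu^\top z\ge\mu_0+1\}$, where $(\mu,\mu_0)$ is integral and $\mu$ is supported on the integer variables. A step of *branch-and-cut* is one of the following:

- branching on a split;
- branching into the two closed sides of an arbitrary hyperplane;
- adding a split cut, that is, an inequality valid for the intersection of a split with the relaxation of the current node.

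Gomory, mixed-integer rounding, and lift-and-project cuts are split cuts. Branch-and-cut proves the bound $\eta$ if every leaf relaxation has value at least $\eta$.

**2.2.3 Comparisons of Cutting and Branching.** For pure integer programs, branching on general splits simulates split cuts with linear overhead (Beame et al. 2018, Basu et al. 2022). Conversely, Chvátal–Gomory cuts simulate branching proofs with small coefficients at quasi-polynomial cost (Fleming et al. 2021). With variable disjunctions, a tree of constant size may require infinitely many cuts, or exponentially many for an approximate bound (Basu et al. 2023). Lower bounds for general branching are due to Dadush and Tiwari (2020), Dey et al. (2023), and Gläser and Pfetsch (2024). We need a new lower bound, because our instances must also have short self-certifying proofs.

The closest conceptual precedent is the circular resolution of Atserias and Lauria (2019). It is exponentially stronger than resolution, and its soundness rests on a flow condition. Ours rests on examining the most violated cut, as in the max-atom problem (Bezem et al. 2008).

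## 3 Self-Certifying Cuts for MIR Models

### 3.1 Validity and Finiteness

**Definition 1.** A finite non-empty family of affine functions $\ell_1,\dots,\ell_M$ is *self-certifying* if each $\ell_i$ is a scaled cut for $\phi=\max_j\ell_j$. Its *bound* is $\min_{x\in X}\{c^\top x+\phi(x)\}$.

The definition does not assume that $\phi\le Q$.

**Lemma 1.** *Every self-certifying family satisfies $\phi\le Q$ on $X$.*

*Proof.* Fix $x\in X$ and choose $i$ with $\ell_i(x)=\phi(x)$. At this point, (2) for $\ell_i$ reduces to $v_\omega(x)\ge b_\omega(x)$. Taking expectations gives $Q(x)\ge\ell_i(x)=\phi(x)$. □

Condition (2) is preserved when $\phi$ increases. Hence every ordinary sequence of scaled cuts that starts from Lagrangian cuts is self-certifying. The next example shows what circularity adds.

**Example 1.** Let $X=[0,2]$ and $c=0$. For two equally likely scenarios $\omega=1,2$, let

$$v_\omega(x)=\min\{2\omega(y_1+y_2):\ y_1-y_2+2y_3=x+\omega-1,\ y\ge0,\ y_3\in\mathbb Z\}.$$

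Then $v_1(x)=2-2|x-1|$, $v_2(x)=4|x-1|$, and $Q(x)=1+|x-1|$. The unique optimum is $x=1$.

Suppose that $\phi\le Q$ and $\phi(1)=1-e$ with $e>0$, and put $s=e/(2+e)$. We claim that every scaled cut for $\phi$ has $\ell(1)\le1-s$. Assume otherwise, and average (2) for $\omega=1$ over $x=0,1,2$ with weights $s/2,\,1-s,\,s/2$. The average of $\phi$ is at most $(1-s)(1-e)+2s=1-s$, so $b_1(1)\le2(1-s)$. For $\omega=2$, condition (2) at $x=1$ gives $b_2(1)\le0$. Thus $\ell(1)\le1-s$, a contradiction. Starting from $\phi=0$, no finite number of closures therefore closes the gap.

In contrast, the two cuts $x$ and $2-x$ are self-certifying, and their maximum is $Q$. For $\ell(x)=x$, take $b_1(x)=4-2x$, $\tau_1=2$, $b_2(x)=4x-4$, and $\tau_2=0$. The other cut is symmetric. ◇

**Theorem 1.** *Consider a model satisfying (A1)–(A4).*

*(i) There is an $M$ such that, for every $\varepsilon>0$, some self-certifying family of at most $M$ cuts satisfies $\mathrm{co}(Q)-\varepsilon\le\phi\le\mathrm{co}(Q)$ on $\mathrm{conv}(X)$.*

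*(ii) If (1) has a unique optimal solution, then some self-certifying family has bound exactly $\eta^*$.*

*Proof.* See appendix. □

**Remark 1.** For fixed $\phi$ and $\ell$, condition (2) is linear in $(b_\omega,\tau_\omega)$. Its separation problem is the single-scenario MIP already used to compute scaled cuts. Moreover, a union of self-certifying families is self-certifying. Given any pool of $M$ conjectured cuts, we can thus repeatedly delete cuts that fail (2) for the maximum of the current pool. After at most $M^2$ tests, this leaves the largest self-certifying subfamily, if there is one. Flanagan and Leino (2001) use such a procedure for program invariants.

### 3.2 Comparison with Branching

A *max-tree* is a finite rooted tree in which each internal node carries affine functions $f_1,\dots,f_r$, one per child. The region of child $j$ is obtained from that of its parent by adding the inequalities $f_j\ge f_{j'}$ for all $j'$. Branching on a hyperplane is the case $f_2=-f_1$. The following lemma flattens a max-tree into a single maximum.

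**Lemma 2.** *Let $K$ be compact, and let $P_1,\dots,P_M$ be the leaf regions of a max-tree. For each $i$, let $O_i\supseteq K\cap P_i$ be relatively open in $K$. Then there are affine functions $\psi_i$ with $-1\le\psi_i\le0$ on $K$, and a number $\gamma>0$, such that $\max_j\psi_j-\psi_i\ge\gamma$ on $K\setminus O_i$ for every $i$.*

*Proof.* Scale all functions in the tree by a common factor so that their absolute values on $K$ are at most one. By compactness, there is a $\delta\in(0,1]$ such that, for every $i$, each point of $K\setminus O_i$ violates a defining inequality of $P_i$ by at least $\delta$. Put $\lambda=\delta/8$ and $\psi_i=\sum_t\lambda^tf^{(t)}$, where $f^{(t)}$ belongs to the child chosen at depth $t$ on the path to leaf $i$.

Let $x\in K\setminus O_i$. At some depth $t$ on this path, another child has a function value at $x$ that is larger by at least $\delta$. Any leaf $j$ in the subtree of that child satisfies

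$$\psi_j(x)-\psi_i(x)\ge\delta\lambda^t-\frac{2\lambda^{t+1}}{1-\lambda}\ge\frac{\delta\lambda^t}{2}.$$

The depth is bounded, so these gaps are uniformly positive. A common increasing affine rescaling places all $\psi_i$ in $[-1,0]$ on $K$. □

**Theorem 2.** *Under (A1)–(A4), suppose that a dual decomposition tree with $M$ leaves proves the bound $\eta$. Then, for every $\varepsilon>0$, some self-certifying family of at most $M$ cuts has bound at least $\eta-\varepsilon$.*

*Proof.* Let $\delta=\varepsilon/2$, and take $a_{i\omega}$ from (3). By lower semi-continuity, the sets

$$O_i=\{x\in X:\ v_\omega(x)>a_{i\omega}(x)-\delta\ \ \forall\omega\in\Omega\}$$

are relatively open. Apply Lemma 2 with $K=X$, and define

$$b_{i\omega}=a_{i\omega}-\delta+\delta\psi_i,\qquad \ell_i=\mathbb E_\omega b_{i\omega},\qquad \phi=\max_i\ell_i.$$

On $O_i$ we have $v_\omega\ge b_{i\omega}$. On $X\setminus O_i$ we have $\phi-\ell_i\ge\delta\gamma$, and $v_\omega-b_{i\omega}$ is bounded. Thus (2) holds for sufficiently large $\tau_\omega$. Finally, $c^\top x+\ell_i(x)\ge\eta-2\delta$ on $X$. □

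Our main result shows that there is no converse, even for branch-and-cut on the deterministic equivalent. For an integer $k\ge1$, set

$$n=8k^2,\qquad m=n^5,\qquad U=2(n+1)(2^{k+2}n^4)^k.$$

The model $\mathcal M_k$ has $c=0$, and $X$ is either $[0,U]^n$ or $\{0,\dots,U\}^n$. There are $n$ equally likely scenarios $\omega\in[n]$, with

$$
\begin{aligned}
v_\omega(x)=\min\ \ & n y_0\\
\text{s.t.}\ \ & y_0+\textstyle\sum_{t\in[m]}u_t=1,\\
& \textstyle\sum_{j\in[n]}w_{tj}=1, && t\in[m],\\
& x_j\ge x_\omega+1-(U+1)(2-u_t-w_{tj}), && t\in[m],\ j\in[n],\\
& y_0,\ u_t,\ w_{tj}\in\{0,1\}.
\end{aligned}\tag{4}
$$

The variables $w$ fill $m$ slots with indices, and $u$ selects a slot. Thus $v_\omega(x)=0$ if $x_j\ge x_\omega+1$ for some $j$, and $v_\omega(x)=n$ otherwise. A scenario with a largest coordinate always pays $n$. At $x=(0,1,\dots,n-1)$ only one scenario pays, so $\eta^*=1$. The encoding length of $\mathcal M_k$ is polynomial in $k$.

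**Theorem 3.** *The model $\mathcal M_k$ has the following properties.*

*(i) For every $\varepsilon\in(0,1)$, the $n$ cuts $\ell_i(x)=1-\varepsilon+\varepsilon x_i/U$ are self-certifying and have bound $1-\varepsilon$.*

*(ii) For either choice of $X$, branch-and-cut on the deterministic equivalent needs at least $2^{k-1}$ steps to prove any positive bound.*

*(iii) Let $X=[0,U]^n$. A dual decomposition tree that proves a positive bound has at least $2^k/(2n^7)$ leaves. Starting from $\phi=0$, at least $2^k/(2n^7)-1$ successively derived scaled cuts are needed to obtain a positive bound.*

*Proof.* The proof is given in Section 5. □

**Remark 2.** The large range $U$ is necessary. Suppose that $\ell$ satisfies (2) and that $\phi'\ge\phi-e$. Then $\ell-e\bar\tau/(1+\bar\tau)$ is a scaled cut for $\phi'$, where $\bar\tau=\mathbb E_\omega\tau_\omega$. Ordinary scaled cuts can therefore approach a self-certifying family geometrically, at a rate set by its scaling factors. On $\mathcal M_k$, they can obtain a positive bound with $O(nU)$ cuts.

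## 4 Self-Certifying Split Cuts

The same principle applies without scenarios. Consider a MIP with objective $c^\top z$ whose linear relaxation is a polytope $P$.

**Definition 2.** Linear inequalities $g_i(z)\le0$, $i\in[M]$, are *self-certifying split cuts* if, with $g=\max_jg_j$, each $i$ has a split $D_i$ and a number $\tau_i\ge0$ such that

$$g_i(z)\le\tau_i\big(g(z)-g_i(z)\big)\quad\forall z\in P\cap D_i. \tag{5}$$

Condition (5) can be checked by solving two linear programs. The cuts are valid: a feasible point $z$ lies in every split, and (5) for an index with $g_i(z)=g(z)$ gives $g(z)\le0$.

**Theorem 4.** *Let $\varepsilon>0$.*

*(i) If branch-and-cut proves the bound $\eta$ in $T$ steps, then some family of at most $2T+1$ self-certifying split cuts implies $c^\top z\ge\eta-\varepsilon$ on $P$.*

*(ii) For the deterministic equivalent of $\mathcal M_k$, some family of at most $4n^7$ self-certifying split cuts implies the bound $1-\varepsilon$.*

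*Proof.* See appendix. □

By part (ii), the separation in Theorem 3 does not rely on treating the scenario MIPs as oracles.

## 5 Proof of the Exponential Separation

We prove a lower bound for a more general class of proofs. A *branching tree* is a binary tree in which the two children of each internal node carry half-spaces, open or closed, whose union contains all integer points. The relaxation of a leaf is the linear relaxation of the MIP intersected with the half-spaces on its path.

**Proposition 1.** *Every branching tree with fewer than $2^k$ leaves for the deterministic equivalent of $\mathcal M_k$ has a leaf whose relaxation contains a point of cost zero.*

The proof descends the tree while keeping most first-stage coordinates tied for the maximum and most scenarios undecided. It enters a smaller subtree whenever it can do so while deciding only a few more scenarios. This happens fewer than $k$ times. The main task is to show that the inequalities met along larger subtrees are then satisfied automatically.

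We use the constants

$$\rho_r=(2^{k+2}n^4)^{k-r}\quad(0\le r\le k),\qquad \theta=2^{-k-1}(n^2m+1)^{-k^2}.$$

In particular, $U=2(n+1)\rho_0$.

### 5.1 Configurations and Witnesses

For $\alpha\in[m]^n$ and $\beta\in[n]^{n\times m}$, define a second-stage vector $z(\alpha,\beta)$ as follows. In scenario $\omega$, set $u_{\alpha_\omega}=1$, set $w_{t,\beta_{\omega t}}=1$ for every $t$, and set all other variables to zero. The *pointer* of scenario $\omega$ is $\pi_\omega(\alpha,\beta)=\beta_{\omega,\alpha_\omega}$.

For a vector of *depths* $d=(d_0,\dots,d_n)\in\mathbb Z_+^{n+1}$, define

$$x(d)_j=U/2+d_0-d_j,\qquad j\in[n].$$

The point $(x(d),z(\alpha,\beta))$ is integral and has cost zero. The requirement $x_j\ge x_\omega+1$ becomes $d_\omega\ge d_j+1$. Every affine function $L$ of the variables can be written on these points as

$$L(x(d),z(\alpha,\beta))=a^\top d+f(\alpha)+g(\beta),\qquad\text{with }\sum_{j=0}^na_j=0. \tag{6}$$

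A *configuration* $C=(J,p,d)$ consists of a set $J\subseteq[n]$, pointers $p:J\to[n]$, and depths satisfying

$$d_\omega\ge d_{p_\omega}+1\quad\forall\omega\in J. \tag{7}$$

By (7), the arcs $(\omega,p_\omega)$ form a forest on $\{0,\dots,n\}$. We call its components *blocks*. The set $\{0\}$ is a block. Every other block contains exactly one scenario outside $J$, its *root*, and only the root can have depth zero.

A *shift* of $C$ is a vector in $\mathbb Z_+^{n+1}$ that is constant on each block. A configuration $(J',p',d')$ *extends* $C$ if $J'\supseteq J$, the pointers agree on $J$, and $d'-d$ is a shift of $C$. Extension is transitive.

**Definition 3.** A *witness* is a configuration $(J,p,d)$ together with one pair $(\alpha^R,\beta^R)$ for each block $R$, whose pointers

(W1) agree with $p$ on $J$;

(W2) send every scenario outside $J$ to a scenario of depth zero outside $R$;

(W3) form no cycle of length at most $k^2$.

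The *point* of the witness is the average of $(x(d),z(\alpha^R,\beta^R))$ over all blocks $R$.

**Lemma 3.** *If a witness has $\|d\|_1\le\rho_0$, then its point has cost zero and lies in the linear relaxation.*

*Proof.* The cost is zero, and the bounds and equations hold. Consider the inequality in (4) indexed by $(\omega,t,j)$.

If every pair has $u_t=w_{tj}=1$ in scenario $\omega$, then every pair sends $\omega$ to $j$. Applying (W2) to the block of $j$ shows that $\omega\in J$. The inequality then follows from (W1) and (7).

Otherwise, the average of $2-u_t-w_{tj}$ is at least $1/(n+1)$. The inequality holds because $(U+1)/(n+1)>2\rho_0\ge1+|x_\omega-x_j|$. □

### 5.2 Keeping Scenarios Undecided

The selection of a slot in (4) is the index gadget of communication complexity. The two lemmas in this subsection adapt the full range and triangle lemmas of Garg et al. (2018) and Lovett et al. (2022). We include their proofs.

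**Definition 4.** A *position of level* $r\in\{0,\dots,k-1\}$ is a configuration $(J,p,d)$ together with sets $A\subseteq[m]^n$ and $B\subseteq[n]^{n\times m}$ such that the following hold.

(P1) All $\alpha\in A$ agree on $J$, and the pointers of every pair in $A\times B$ agree with $p$ on $J$.

(P2) For each $I\subseteq[n]\setminus J$, every value of $\alpha_I$ occurs in at most a fraction $(2/m)^{|I|}$ of $A$.

(P3) $|A|\ge2^{|J|-r(k+1)}m^{n-|J|}$.

(P4) $|B|\ge\theta^rn^{nm}$.

(P5) At most $2|J|+2r$ scenarios have positive depth.

By (P1), $|A|\le m^{n-|J|}$. Hence (P3) implies

$$|J|\le r(k+1)<k^2. \tag{8}$$

We need Janson's inequality in the following form (Janson et al. 2000, Theorem 2.14). Choose the elements of a finite set independently at random. For each set $S$ in a given family, let $E_S$ be the event that all elements of $S$ are chosen. Put $\mu=\sum_S\mathbb P(E_S)$ and $\bar\Delta=\sum_{S\cap S'\ne\emptyset}\mathbb P(E_S\cap E_{S'})$, summing over ordered pairs and including $S=S'$. Then the probability that no $E_S$ occurs is at most $\exp(-\mu^2/(2\bar\Delta))$.

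**Lemma 4.** *Let $(C,A,B)$ be a position. Suppose that $A^\circ\subseteq A$ and $B^\circ\subseteq B$ contain at least half of $A$ and $B$, respectively. Then there is a witness with configuration $C$ and pairs in $A^\circ\times B^\circ$.*

*Proof.* Fix a block $R$. By (P5) and (8), at least $4k^2-1>k^2$ scenarios outside $R$ have depth zero. Arrange them in one cycle, and let every other scenario outside $J$ point into this cycle. Together with $p$, this defines pointers $\pi$ satisfying (W1)–(W3). It remains to realize them in $A^\circ\times B^\circ$.

Choose $\beta$ uniformly from $[n]^{n\times m}$. The events $\beta_{\omega t}=\pi_\omega$, for $\omega\notin J$ and $t\in[m]$, are independent and have probability $1/n$. Apply Janson's inequality to the sets $\{(\omega,\alpha_\omega):\omega\notin J\}$, $\alpha\in A^\circ$. By (P2), two independent uniform elements of $A^\circ$ agree on a set $I\subseteq[n]\setminus J$ with probability at most $2(2/m)^{|I|}$. Therefore,

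$$\frac{\bar\Delta}{\mu^2}\le\sum_{I\ne\emptyset}2\Big(\frac{2n}{m}\Big)^{|I|}\le2\big(e^{2n^2/m}-1\big)\le\frac{8n^2}{m}.$$

The fraction of all $\beta$ for which no $\alpha\in A^\circ$ realizes $\pi$ outside $J$ is thus at most $e^{-m/(16n^2)}=e^{-32k^6}$.

On the other hand, $B^\circ$ has density at least $\theta^k/2$, and

$$\ln(2/\theta^k)=(k^2+k+1)\ln2+k^3\ln(n^7+1)\le19k^4<32k^6.$$

Hence some pair in $A^\circ\times B^\circ$ realizes $\pi$ outside $J$. It also does so on $J$, by (P1). □

**Lemma 5.** *Let $(C,A,B)$ be a position of level $r\le k-2$. Let $A_0\subseteq A$ and $B_0\subseteq B$, and let $f$ and $g$ be real functions on these sets. There are subsets $A_1\subseteq A_0$ and $B_1\subseteq B_0$ with*

$$|A_0\setminus A_1|\le2^{-k-1}|A|,\qquad|B_0\setminus B_1|\le2^{-k-1}|B|,$$

*that have the following property. For every $(\alpha,\beta)\in A_1\times B_1$, there are $I\subseteq[n]\setminus J$, $A'\subseteq A_0$, and $B'\subseteq B_0$ such that*

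*(i) $A'$ and $B'$ satisfy (P1)–(P4) at level $r+1$, for the set $J\cup I$ and the pointers $\pi(\alpha,\beta)$;*

*(ii) $f\ge f(\alpha)$ on $A'$, and $g\ge g(\beta)$ on $B'$.*

*Proof.* Put $\alpha\in A_0$ into $A_1$ if, for some $I\subseteq[n]\setminus J$, the set

$$\{\alpha'\in A_0:\ \alpha'_I=\alpha_I,\ f(\alpha')\ge f(\alpha)\}$$

contains a set $A'$ satisfying (P2) and (P3) for $J\cup I$ at level $r+1$.

Suppose that $E=A_0\setminus A_1$ has more than $2^{-k-1}|A|$ elements. Choose a maximal $I\subseteq[n]\setminus J$ such that some value of $\alpha_I$ occurs in at least a fraction $(2/m)^{|I|}$ of $E$. The empty set qualifies, so such an $I$ exists. Let $A'$ consist of the elements of $E$ with this value. Maximality gives (P2), and $|A'|\ge(2/m)^{|I|}2^{-k-1}|A|$ gives (P3). A minimizer of $f$ on $A'$ then belongs to $A_1$, a contradiction.

Next, define a *class* to be a subset of $B_0$ obtained by prescribing at most $k^2$ entries of $\beta$. There are at most $(n^2m+1)^{k^2}$ classes. Delete $\beta$ if some class containing it has fewer than $\theta|B|$ elements $\beta'$ with $g(\beta')\ge g(\beta)$. Each class causes fewer than $\theta|B|$ deletions, as we see by considering the element it deletes with the smallest value of $g$. The set $B_1$ of remaining elements therefore has the stated size.

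Given $(\alpha,\beta)\in A_1\times B_1$, take $I$ and $A'$ from the definition of $A_1$. By (8) at level $r+1$, we have $|I|<k^2$. Thus

$$B'=\{\beta'\in B_0:\ \beta'_{\omega,\alpha_\omega}=\beta_{\omega,\alpha_\omega}\ \forall\omega\in I,\ \ g(\beta')\ge g(\beta)\}$$

has at least $\theta|B|$ elements. This gives (P4), and (P1) holds by construction. □

### 5.3 Descending the Tree

The next lemma is the central step. A witness found deep in the tree may have decided many scenarios. If its point violates an earlier inequality, then a whole position only one level further already violates that inequality.

**Lemma 6.** *Let $(C,A,B)$ be a position of level $r\le k-2$, with $C=(J,p,d)$. Let $L$ be as in (6), and let $A_0,B_0,A_1,B_1$ be as in Lemma 5 for its functions $f$ and $g$. Consider a witness with pairs in $A_1\times B_1$ whose configuration $C^*=(J^*,p^*,d^*)$ extends $C$. Let $\bar L$ be the value of $L$ at its point.*

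*Then there is a position $(C',A',B')$ of level $r+1$, with $C'$ extending $C$, $A'\subseteq A_0$, and $B'\subseteq B_0$, whose depths $d'$ satisfy*

$$\|d'-d\|_1\le\|d^*-d\|_1+3n^4+n^2\rho_{r+1}. \tag{9}$$

*Moreover, $L(x(d'+e),z(\alpha',\beta'))\ge\bar L$ for all $(\alpha',\beta')\in A'\times B'$ and all shifts $e$ of $C'$ with $\|e\|_1\le\rho_{r+1}$.*

*Proof.* We change the depths four times.

*Step 1: find an integer point with a surplus.* Let $N$ be the maximum of $|a(R)|$ over the blocks $R$ of $C^*$, and put $\sigma=2n^2(n+1)$. Consider the points

$$\big(x(d^*+\lambda\mathbf 1_R),\,z(\alpha^R,\beta^R)\big),\qquad\lambda\in\{0,\sigma\},\quad R\text{ a block of }C^*.$$

There are at most $2(n+1)$ of them. Their average $L$-value is $\bar L$, since $\sum_Ra(R)=0$, and two of their values differ by $\sigma N$. The largest value is therefore at least $\bar L+n^2N$. Denote the corresponding depths and pair by $d^1$ and $(\alpha,\beta)$, and put $\pi=\pi(\alpha,\beta)$. By (W2), every scenario outside $J^*$ points to a scenario that still has depth zero in $d^1$.

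*Step 2: satisfy the newly decided pointers.* Apply Lemma 5 to $(\alpha,\beta)$ to obtain $I$, $A'$, and $B'$. Since $|I|<k^2$, condition (W3) excludes a cycle within $I$. For each $\omega\in I\setminus J^*$, count the steps needed to leave $I\setminus J^*$ by following $\pi$. Add this number, which is at most $n$, to the depths on the block of $C^*$ rooted at $\omega$. Call the result $d^2$.

These scenarios $\omega$ point to roots of depth zero in $d^1$, so (7) now holds for them. Depth differences within blocks of $C^*$ are unchanged, so (7) also holds on $J^*$. The value of $L$ decreases by at most $n^2N$. Hence

$$a^\top d^2+f(\alpha)+g(\beta)\ge\bar L. \tag{10}$$

*Step 3: discard unneeded changes.* The vector $d^2-d$ is a shift of $C$. Keep it on the at most $2|I|$ blocks of $C$ that meet $I\cup\pi(I)$. Let $b$ be its $\ell_1$-norm on the remaining blocks, and reset it to zero there. If one of these remaining blocks has $a(R)>0$, choose one that maximizes $a(R)/|R|$ and add $\lceil b/|R|\rceil$ to its depths.

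The resulting depths $d^3$ satisfy $a^\top d^3\ge a^\top d^2$. They still satisfy (7) on $J\cup I$, and $d^3-d$ is a shift of $C$.

*Step 4: create a margin.* Let $N'$ be the maximum of $|a(R)|$ over the blocks of $(J\cup I,\pi,d^3)$. There are at most $n+1$ such blocks and their values $a(R)$ sum to zero. Hence one of them has $a(R)\ge N'/n$. Add $n\rho_{r+1}$ to its depths to obtain $d'$, and put $C'=(J\cup I,\pi,d')$.

This increases $a^\top d^3$ by at least $\rho_{r+1}N'$. A shift of $C'$ of norm at most $\rho_{r+1}$ loses at most that amount. Together with (10) and Lemma 5(ii), this proves the assertion about $L$.

The four steps increase the distance from $d$ by at most $\sigma n$, $n^2$, $n$, and $n^2\rho_{r+1}$, respectively. Since $n\ge8$, this gives (9).

Finally, each block contains at most one scenario of depth zero. Thus $d^3$ has at most $2|I|+1$ more scenarios of positive depth than $d$, and $d'$ has at most one more than $d^3$. This proves (P5). The other conditions follow from Lemma 5(i). □

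*Proof of Proposition 1.* We prove the following claim by induction on the number of leaves.

> Given a position $(C,A,B)$ of level $r$ and a subtree with fewer than $2^{k-r}$ leaves, there is a witness whose point lies in every half-space on some path from the root of the subtree to a leaf. Its configuration extends $C$, its pairs lie in $A\times B$, and its depths $d^*$ satisfy $\|d^*-d\|_1\le\rho_r$.

Starting at the root of the subtree, always move to a child with the larger number of leaves. Number the internal nodes on this path $1,\dots,s$. Then $s+1<2^k$, and $r\le k-2$ if $s\ge1$. Let $H_i$ be the half-space of the child chosen at node $i$, written as $\{L_i\le0\}$ or $\{L_i<0\}$. The other child has fewer than $2^{k-r-1}$ leaves.

Set $A_0=A$ and $B_0=B$. For $i=1,\dots,s$, obtain $(A_i,B_i)$ from $(A_{i-1},B_{i-1})$ by applying Lemma 5 to $L_i$. The sets $A_s$ and $B_s$ contain at least half of $A$ and $B$. Put $\Delta=4n^4\rho_{r+1}$, so that $\rho_r=2^k\Delta$.

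An *exit at node $i$* is a position $(C',A',B')$ of level $r+1$ such that

- $C'$ extends $C$, and $\|d'-d\|_1\le(2^k-i)\Delta$;
- $A'\subseteq A_{i-1}$ and $B'\subseteq B_{i-1}$;
- $(x(d'+e),z(\alpha,\beta))\notin H_i$ for all $(\alpha,\beta)\in A'\times B'$ and all shifts $e$ of $C'$ with $\|e\|_1\le\rho_{r+1}$.

Suppose first that an exit exists, and let $j$ be the first node that has one. Apply the induction hypothesis to this exit and the other child of node $j$. The point of the resulting witness is an average of integer points outside $H_j$. They all lie in the half-space of the other child, and so does their average.

If no exit exists, put $j=s+1$ and use Lemma 4 to obtain a witness with configuration $C$ and pairs in $A_s\times B_s$.

In both cases, the witness extends $C$, has pairs in $A_{j-1}\times B_{j-1}$, and satisfies

$$\|d^*-d\|_1\le(2^k-j)\Delta+\rho_{r+1}\le\rho_r.$$

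It remains to show that its point lies in $H_i$ for every $i<j$. Suppose that this fails for some $i$. The pairs lie in $A_i\times B_i$, so Lemma 6 applies to $L_i$. It gives a position extending $C$ that satisfies the last two conditions for an exit at $i$. By (9), this position also satisfies

$$\|d'-d\|_1\le(2^k-j)\Delta+(1+n^2)\rho_{r+1}+3n^4\le(2^k-i)\Delta.$$

It is therefore an exit at $i$, contrary to the choice of $j$. This proves the claim.

Apply the claim to the whole tree and the position of level zero with $J=\emptyset$, $d=0$, $A=[m]^n$, and $B=[n]^{n\times m}$. Lemma 3 completes the proof. □

We can now prove the main theorem.

*Proof of Theorem 3.* (i) For the cut $\ell_i$, take $b_i=n\ell_i$ and $\tau_i=nU/\varepsilon$. For $\omega\ne i$, take $b_\omega=0$ and $\tau_\omega=0$. Note that $b_i\le n$ on $X$, so (2) holds wherever $v_i(x)=n$. If $v_i(x)=0$, then $x_j\ge x_i+1$ for some $j$. Hence $\tau_i(\phi(x)-\ell_i(x))\ge n$, and (2) holds again.

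(ii) Represent a split cut $L\le0$ by branching into $L\le0$ and $L>0$. In the second child, branch on the split that justifies the cut. Both resulting leaves are empty. Thus $T$ steps of branch-and-cut give a branching tree with at most $2T+1$ leaves. If the bound is positive, Proposition 1 gives $2T+1\ge2^k$, and hence $T\ge2^{k-1}$.

(iii) Call a first-stage region $P$ *certified* if there are affine functions $b_\omega$ with $b_\omega\le v_\omega$ and $\mathbb E_\omega b_\omega>0$ on $X\cap P$. Every leaf of a dual decomposition tree with a positive bound is certified.

Next, suppose that successive scaled cuts $\ell_1,\dots,\ell_M$ give a positive bound. Branch into $\ell_i\le0$ and $\ell_i>0$ for $i=1,\dots,M$, always continuing in the first child. The last leaf does not meet $X$. On the leaf with $\ell_i>0$, the maximum of zero and the earlier cuts is zero, so (2) shows that this leaf is certified. We obtain a tree with $M+1$ certified leaves.

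It now suffices to extend each certified leaf to a branching tree with at most $2n^7$ leaves, none of which contains a point of cost zero. For each scenario in turn, branch into $ny_0\ge b_\omega(x)$ and $ny_0<b_\omega(x)$, and continue in the first child.

In the second child, branch on $y_0$, then successively on the $u_t$, and, once $u_t=1$, successively on the $w_{tj}$. This gives $2+m(n+1)$ leaves. In each of them, the constraints of (4) are infeasible or imply $ny_0\ge v_\omega(x)$. Since $X$ is continuous, $v_\omega\ge b_\omega$ throughout the leaf relaxation. All these leaves are therefore empty.

In the one remaining leaf, the cost is at least $\mathbb E_\omega b_\omega(x)>0$. The number of leaves is $n(2+m(n+1))+1\le2n^7$, and Proposition 1 gives both bounds. □

## 6 Conclusion

The scaling in scaled cuts allows a family of cuts to justify itself. With this freedom, finitely many linear cuts close the duality gap of any model satisfying (A1)–(A4) that has a unique optimal solution. They match every dual decomposition tree up to an arbitrary tolerance, and they can be exponentially more concise than branch-and-cut. Geometrically, a self-certifying family encodes a multiway partition into the regions where each cut is maximal. Theorem 3 shows that two-way branching and split cuts cannot always imitate such a partition efficiently.

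Two limitations point to further work. Our general upper bounds count cuts and do not control the size of their coefficients. Also, Remark 1 verifies a proposed family, but we give no efficient method for proposing a small one. Extrapolated Benders' iterates and convex approximations of the recourse function are natural sources of candidates, since their validity need not be known in advance.

## Appendix

The proof of Theorem 1 combines an exact penalty argument, as in Feizollahi et al. (2017), with the classical device of adding a convex function to remove a duality gap (Bertsekas 1979).

*Proof of Theorem 1.* Let $g$ be a maximum of finitely many affine functions with $g\le Q$ on $X$. For $\lambda>0$ and $x\in\mathbb R^{n_1}$, define

$$\tilde v_\omega(x)=\min\{q_\omega^\top y+\lambda\|x-x'\|_1:\ (x',y)\in S_\omega\}.$$

This is a minimum of finitely many real-valued convex polyhedral functions. It is therefore continuous and piecewise affine. Moreover, $\tilde v_\omega\le v_\omega$ on $X$.

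We first show that $\mathbb E_\omega\tilde v_\omega\ge g$ on $X$ for large $\lambda$. Let $D$ be the $\ell_1$-diameter of $X$, and consider the tuples $(x,(x_\omega,y_\omega,r_\omega)_{\omega\in\Omega})$ with

$$x\in X,\qquad(x_\omega,y_\omega)\in S_\omega,\qquad\|x-x_\omega\|_1\le r_\omega\le D.$$

They form a finite union of polytopes that does not depend on $\lambda$. For an affine piece $\ell$ of $g$, the minimum of $\mathbb E_\omega\tilde v_\omega-\ell$ on $X$ equals the minimum of $\mathbb E_\omega[q_\omega^\top y_\omega+\lambda r_\omega]-\ell(x)$ over the vertices of these polytopes. At a vertex with all $r_\omega=0$, the value is at least $Q(x)-\ell(x)\ge0$. At each of the finitely many other vertices, it is non-negative for large $\lambda$. Fix a $\lambda$ that works for all pieces and vertices.

Choose a finite set $\mathcal F$ of non-constant affine functions such that $g$ and all $\tilde v_\omega$ are affine on every full-dimensional cell of the arrangement of their zero sets. Put $\psi=\sum_{f\in\mathcal F}\max\{f,0\}$.

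Consider any $\phi=\phi_0+\delta\psi$ such that $\delta>0$, the function $\phi_0$ is convex and affine on every cell, and $\phi\le g$ on $X$. We claim that the affine pieces of $\phi$, one per cell, are self-certifying.

The functions $u_\omega=\tilde v_\omega-\mathbb E_{\omega'}\tilde v_{\omega'}+\phi$ are continuous and affine on every cell. They satisfy $\mathbb E_\omega u_\omega=\phi$, and $u_\omega\le v_\omega$ on $X$. Across a common facet of two cells, the gradients of $u_\omega$ and $\phi$ jump by multiples of the normal pointing in the direction of crossing. For $\phi$, this multiple is positive. For large $\tau$, all such multiples are thus non-negative for $u_\omega+\tau\phi$. This function is then convex along generic lines, and hence convex by continuity.

Let $\ell$ and $b_\omega$ be the affine pieces of $\phi$ and $u_\omega$ on one cell. Then $\mathbb E_\omega b_\omega=\ell$, and convexity gives

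$$v_\omega+\tau\phi\ \ge\ u_\omega+\tau\phi\ \ge\ b_\omega+\tau\ell\quad\text{on }X.$$

This is (2), so the claim holds.

For (i), choose $g$ to agree with $\mathrm{co}(Q)$ on $\mathrm{conv}(X)$. Let $\bar\psi$ be the maximum of $\psi$ on this set, and take $\phi_0=g-\delta\bar\psi$. Then $g-\delta\bar\psi\le\phi\le g$ on $\mathrm{conv}(X)$, and the number of cells does not depend on $\delta$.

For (ii), let $x^*$ be the unique optimal solution. It is also the unique minimizer of the polyhedral function $c^\top x+\mathrm{co}(Q)(x)$. For small $\kappa>0$, we may therefore take

$$g(x)=\eta^*-c^\top x+\kappa\|x-x^*\|_1.$$

Choose the signs in $\mathcal F$ so that $f(x^*)\le0$ for every $f$. Then $0\le\delta\psi(x)\le\kappa\|x-x^*\|_1$ for small $\delta$. With $\phi_0(x)=\eta^*-c^\top x$, the claim gives a self-certifying family with bound $\eta^*$. □

*Proof of Theorem 4.* (i) Put $\delta=\varepsilon/2$ and $\eta'=\eta-\delta$. Call a max-tree *good* for a polytope $P'$ if each leaf region $P_i$ has a split $D_i$ such that $c^\top z>\eta'$ on $P'\cap P_i\cap D_i$. By compactness, a tree that is good for $P'\cap\{f\le0\}$ is also good for $P'\cap\{f\le\nu\}$ when $\nu>0$ is small.

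We construct a good tree with at most $2T+1$ leaves by induction on $T$, for all polytopes simultaneously. If $T=0$, a single leaf suffices. Otherwise, we distinguish the possible first steps.

- If the step branches on a hyperplane, join the good trees for its two sides.
- If it adds a cut $f\le0$ derived from a split $D$, branch into $f\le\nu$ and $f\ge\nu$. On the first side, use the good tree for the remaining proof. The second side is a leaf with split $D$.
- If it branches on a split, divide the space at $\mu^\top z=\mu_0+\nu$ and at $\mu^\top z=\mu_0+1-\nu$. Use the two good trees on the outer parts. The middle part is disjoint from the split and becomes a leaf.

Now apply Lemma 2 to a good tree for $P$, with $K=P$ and

$$O_i=\{z\in P:\ z\notin D_i\text{ or }c^\top z>\eta'\}.$$

Define $g_i(z)=\eta'-c^\top z+\delta\psi_i(z)$. On $O_i\cap D_i$ we have $g_i\le0$. On $P\setminus O_i$ we have $g-g_i\ge\delta\gamma$. Thus (5) holds for large $\tau_i$, and the cuts imply $c^\top z\ge\eta-\varepsilon$ on $P$.

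(ii) Start with a root carrying the functions $x_1,\dots,x_n$. In child $\omega$, we have $x_\omega\ge x_j$ for all $j$. Branching on the binary variables of scenario $\omega$, as in the proof of Theorem 3(iii), proves the bound $1$ there in $m(n+1)+1$ steps. Attach the good trees obtained from these proofs. The result is good for $P$ and has at most $n(2m(n+1)+3)\le4n^7$ leaves. The last paragraph of the proof of (i) converts it into the required cuts. □
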